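# Lifting Continuous Variables in the Mixed 0-1 Knapsack Polytope: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richard, de Farias and Nemhauser gave a recursion for the coefficients obtained when continuous variables of a mixed 0-1 knapsack constraint are lifted one at a time from their upper bounds. It applies to any valid starting inequality that involves only 0-1 variables and is tight at some feasible point. We give a short, self-contained proof in which one linear identity shows both that the lifted inequality is valid and that its coefficients are best possible. We then deduce their pseudo-polynomial algorithm and their formulas for superlinear and pseudo-superlinear lifting from upper bounds.

## 1 Introduction

Sequential lifting, developed by Padberg [6] and Wolsey [10], extends an inequality from a face of a polytope to the whole polytope, one variable at a time. Its use for 0-1 knapsack constraints in cutting plane codes goes back to Crowder, Johnson and Padberg [1]. Marchand and Wolsey [5] allowed one unbounded continuous variable in the constraint. Richard, de Farias and Nemhauser [7,8,9] allowed any number of bounded ones. Dash, Günlük and Wolsey [3] later bounded the number of distinct coefficients that such variables can have in a facet, for a related set with general integer variables.

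Let $M$ and $N$ be finite index sets, and let $d$, $a_j$ and $b_j$ be positive integers with $a_j,b_j\le d$. The mixed 0-1 knapsack polytope is $PS=\operatorname{conv}(S)$, where

$$S=\Big\{(x,y)\in\{0,1\}^M\times[0,1]^N \;\Big|\; \sum_{j\in M}a_jx_j+\sum_{j\in N}b_jy_j\le d\Big\}.$$

The main theorem of [7], Theorem 5, concerns continuous variables that are fixed at 1 and then lifted into a valid, tight inequality in the 0-1 variables. It computes their coefficients recursively from a single function $\Lambda$ of one variable. The development in [7] first expresses each coefficient as the value of a fractional program over the extreme points of a polytope. It also includes a separate theorem that the ratios of lifted to original coefficients are monotone.

We argue in the opposite direction. We *define* numbers by the recursion, so that they are monotone by construction, and then check that they are the lifting coefficients. The check takes one identity and one explicit point per variable. It needs no lifting lemma, no monotonicity theorem and no analysis of optimal solutions of the fractional programs.

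The recursion and the function $\Lambda$ are due to [7]. Our identity is the usual optimality certificate for Dantzig's greedy solution of a continuous knapsack problem [2]. The contribution here is the observation that it settles the whole theorem. The proceedings paper [7] prints no proofs, and its full versions are [8,9]. We have not had access to their text, so the comparison above is with the development in [7]. We know of no other proof.

In Sect. 2 we prove the recursion (Theorem 1) and the running time of the resulting algorithm (Theorem 2). That section is complete in itself. In Sect. 3 we derive the superlinear and pseudo-superlinear formulas (Corollary 2) and the associated facets (Theorem 3). Sect. 4 contains some closing remarks.

## 2 Lifting Theory for Continuous Variables

### 2.1 The Lifting Problem

Let $M_0,M_1$ be disjoint subsets of $M$, and let $(N_0,N_1)$ be a partition of $N$. Fix the variables indexed by $M_0$ and $N_0$ at 0, and those indexed by $M_1$ and $N_1$ at 1. Put

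$$M^*=M\setminus(M_0\cup M_1),\qquad d^*=d-\sum_{j\in M_1}a_j-\sum_{j\in N_1}b_j,\qquad X=\{0,1\}^{M^*}.$$

We write $ax$ and $\alpha x$ for scalar products over $M^*$. The restricted polytope is $PS^*=\operatorname{conv}\{x\in X\mid ax\le d^*\}$. We start from an inequality

$$\alpha x\le\delta, \tag{1}$$

on which we make the same assumption as [7].

**Assumption 1.** Inequality (1) is valid for $PS^*$ and holds with equality at some 0-1 point $x^0$ of $PS^*$.

Number the variables to be lifted $y_1,\dots,y_s$ in lifting order, where $\{1,\dots,s\}\subseteq N_1$. Substitute $z_j=b_j(1-y_j)$, the capacity released by lowering $y_j$. Once $q$ variables have been freed, the feasible set is

$$K_q=\{(x,z)\in X\times\mathbb R^q\mid ax-d^*\le z_1+\dots+z_q,\ \ 0\le z_j\le b_j\ \ \forall j\}.$$

With $\theta_j=\beta_j/b_j$, the lifted inequality $\alpha x+\sum_{j\le q}\beta_jy_j\le\delta+\sum_{j\le q}\beta_j$ becomes

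$$\alpha x-\delta\le\sum_{j=1}^q\theta_jz_j. \tag{$I_q$}$$

Given the first $q-1$ lifting ratios, the $q$th *lifting ratio* is the least $\theta_q$ for which $(I_q)$ is valid for $K_q$.

*Remark.* The problem $L_1(q)$ of [7] defines the same number. In our variables it maximizes $(\alpha x-\delta-\sum_{j<q}\theta_jz_j)/z_q$ over the extreme points of $\operatorname{conv}(K_q)$ with $z_q\ge1$. Validity need only be tested at extreme points, and those with $z_q=0$ satisfy $(I_q)$ by the previous step. The others have $z_q\ge 1$, because they are integral: at an extreme point, at most one $z_j$ lies strictly between its bounds, and it is then determined by $\sum_j z_j=ax-d^*$.

### 2.2 Lifting Continuous Variables from 1

Let $\mathbb W=\{\alpha x-\delta\mid x\in X\}$, and let $\mathbb W_+$ be the set of its positive elements. For $w\in\mathbb W$ define

$$\Lambda(w)=\min\{ax-d^*\mid x\in X,\ \alpha x-\delta=w\}.$$

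Since (1) is valid, $\Lambda>0$ on $\mathbb W_+$. Finally, let $B_0=C_0=0$ and

$$B_q=\sum_{j=1}^qb_j,\qquad C_q=\sum_{j=1}^q\theta_jb_j,\qquad \mathbb S^q=\{w\in\mathbb W\mid B_{q-1}<\Lambda(w)\le B_q\}.$$

**Theorem 1** ([7, Theorem 5]). *Under Assumption 1, the lifting ratios are given by $\theta_0=0$ and*

$$\theta_q=\max\left(\{\theta_{q-1}\}\cup\left\{\frac{w-C_{q-1}}{\Lambda(w)-B_{q-1}}\;\middle|\;w\in\mathbb S^q\right\}\right),\qquad q=1,\dots,s. \tag{2}$$

In [7] this is written as two cases, according to whether the set $\mathbb T^q$ of those $w\in\mathbb S^q$ whose quotient exceeds $\theta_{q-1}$ is empty.

*Proof.* Define the $\theta_q$ by (2), so that $0\le\theta_1\le\dots\le\theta_s$. We show that each $(I_q)$ is valid for $K_q$ and is tight at a point of $K_q$ with $z_q>0$. Any decrease of $\theta_q$ would cut off that point, so $\theta_1,\dots,\theta_s$ are, in turn, the lifting ratios.

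Let $\ell_k(t)=C_{k-1}+\theta_k(t-B_{k-1})$. For $1\le k\le q$, comparing coefficients gives

$$\sum_{j=1}^q\theta_jz_j=\ell_k\Big(\sum_{j=1}^qz_j\Big)+\sum_{j<k}(\theta_k-\theta_j)(b_j-z_j)+\sum_{k<j\le q}(\theta_j-\theta_k)z_j. \tag{3}$$

The last two sums are nonnegative on $K_q$.

*Validity.* Let $(x,z)\in K_q$ and $w=\alpha x-\delta$. If $w\le0$, then $(I_q)$ holds. Otherwise $0<\Lambda(w)\le ax-d^*\le\sum_jz_j\le B_q$, so $w\in\mathbb S^k$ for some $k\le q$. By (2), $\theta_k\ge0$ and (3), in that order,

$$w\le\ell_k(\Lambda(w))\le\ell_k\Big(\sum_jz_j\Big)\le\sum_j\theta_jz_j. \tag{4}$$

*Tightness.* If $\theta_q=0$, take $x=x^0$ and $z=(b_1,\dots,b_q)$. Otherwise let $k$ be the first index with $\theta_k=\theta_q$. Then $\theta_k>\theta_{k-1}$, so by (2) some $w\in\mathbb S^k$ satisfies $w=\ell_k(\Lambda(w))$. Take an $x$ that attains $\Lambda(w)$, and set

$$z=(b_1,\dots,b_{k-1},\ \Lambda(w)-B_{k-1},\ 0,\dots,0).$$

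The $k$th entry is an integer between 1 and $b_k$. If $k<q$, move one unit from $z_k$ to $z_q$. Now $z_q>0$ and $\sum_jz_j=\Lambda(w)=ax-d^*$, so $(x,z)\in K_q$. The last two sums in (3) vanish, because $z_j=b_j$ for $j<k$ and $\theta_k=\dots=\theta_q$. Hence equality holds throughout (4). □

The same points show that lifting preserves facets.

**Corollary 1.** *If $PS^*$ is full-dimensional and (1) defines a facet of it, then $(I_q)$ defines a facet of $\operatorname{conv}(K_q)$.*

*Proof.* Take $|M^*|$ affinely independent 0-1 points of the facet, with $z=0$. Append the points constructed above for $1,\dots,q$, padded with zeros. The $j$th appended point is the first in the list with $z_j\neq0$. We therefore have $|M^*|+q$ affinely independent tight points. The face is proper, since the face defined by (1) is proper. □

**Example 1** (data from [7, Example 2]). Consider

$$30x_1+25x_2+23x_3+20x_4+18x_5+17x_6+13x_7+12x_8+7y_1+16y_2\le103.$$

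Fix $y_1=y_2=1$, so that $d^*=80$, and start from

$$4x_1+4x_2+3x_3+3x_4+3x_5+2x_6+2x_7+2x_8\le12.$$

Here $B_1=7$ and $B_2=23$. We have $\Lambda(1)=5$, $\Lambda(2)=8$ and $\Lambda(3)=18$, while $\Lambda(w)>23$ for larger $w$. Thus

$$\theta_1=\tfrac15,\qquad \theta_2=\max\Big\{\tfrac15,\ \tfrac{2-7/5}{8-7},\ \tfrac{3-7/5}{18-7}\Big\}=\tfrac35.$$

For $q=1$, a tight point has $x$ supported on $\{2,5,6,7,8\}$ and $z_1=5$. For $q=2$, a tight point has $x$ supported on $\{2,4,5,7,8\}$ and $z=(7,1)$. □

### 2.3 The Algorithm

Following [7], call $w\in\mathbb W_+$ *dominated* if $\Lambda(w')\le\Lambda(w)$ for some $w'>w$ in $\mathbb W$.

**Theorem 2** (cf. [7, Theorem 6]). *Under Assumption 1, given $\mathbb W_+$ in increasing order together with the values of $\Lambda$, all lifting ratios can be computed in $O(s+|\mathbb W_+|)$ arithmetic operations and comparisons.*

*Proof.* A value $w\le0$ has a nonpositive quotient in (2) and can be ignored. Suppose that a value $w\in\mathbb S^q$ dominated by $w'$ attained the maximum in (2). Let $z=(b_1,\dots,b_{q-1},\Lambda(w)-B_{q-1})$, and let $x'$ attain $\Lambda(w')$. Then $(x',z)\in K_q$ and $\sum_j\theta_jz_j=w<w'$, contradicting the validity of $(I_q)$. So dominated values can be ignored too.

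One backward scan deletes the dominated values, and $\Lambda$ is increasing on those that remain. One forward scan then meets the remaining elements of $\mathbb S^1,\mathbb S^2,\dots$ consecutively and evaluates (2). □

For integral $\alpha$, the required table is given by the standard knapsack dynamic program. Number $M^*$ as $1,\dots,m^*$, let $f_0(0)=0$ and $f_0(v)=\infty$ for $v\ne0$, and set

$$f_i(v)=\min\{f_{i-1}(v),\ f_{i-1}(v-\alpha_i)+a_i\}.$$

Then $\Lambda(w)=f_{m^*}(\delta+w)-d^*$. This takes $O(m^*(1+\sum_j|\alpha_j|))$ operations, so the whole procedure is pseudo-polynomial.

## 3 Superlinear and Pseudo-superlinear Lifting

Suppose that $\mathbb W_+\ne\emptyset$. As in [7], let $w^*$ be the largest minimizer of $\Lambda$ on $\mathbb W_+$, and let $\tilde w$ be the smallest maximizer of $w/\Lambda(w)$ on $\mathbb W_+$. Let $p$ be the largest index in $\{0,\dots,s\}$ with $B_p<\Lambda(w^*)$. Inequality (1) is *superlinear* if $w/\Lambda(w)\le w^*/\Lambda(w^*)$ for all $w\ge w^*$ in $\mathbb W$.

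The next corollary contains Theorem 7 of [7] and the continuous coefficients in its Theorem 11.

**Corollary 2.** *Under Assumption 1, with $\mathbb W_+\neq\emptyset$, we have $\theta_1=\dots=\theta_p=0$. If $p<s$ and $\Lambda(\tilde w)\le B_{p+1}$, then $\theta_{p+1}=\dots=\theta_s=\bar\theta$, where*

$$\bar\theta=\max\Big\{\frac{w}{\Lambda(w)-B_p}\;\Big|\;w\in\mathbb W_+\cap[w^*,\tilde w]\Big\}.$$

*If (1) is superlinear and $p<s$, then $\tilde w=w^*$ and the condition $\Lambda(\tilde w)\le B_{p+1}$ holds automatically.*

*Proof.* For $q\le p$, the set $\mathbb S^q$ has no positive element, so (2) gives $\theta_q=0$.

Now let $p<s$ and $\Lambda(\tilde w)\le B_{p+1}$. On $\mathbb W_+$, put

$$\rho(w)=\frac{w}{\Lambda(w)-B_p}=\frac{w}{\Lambda(w)}\cdot\frac{\Lambda(w)}{\Lambda(w)-B_p}.$$

If $\Lambda(w)\ge\Lambda(\tilde w)$, neither factor exceeds its value at $\tilde w$. So $\rho$ has a maximizer $\hat w$ with $\Lambda(\hat w)\le\Lambda(\tilde w)$. This implies $\hat w\in\mathbb S^{p+1}$ and, by the choice of $\tilde w$, that $\hat w\le\tilde w$. Also $\hat w\ge w^*$, since $\rho(w)<\rho(w^*)$ for $w<w^*$. Thus $\theta_{p+1}=\max\rho=\bar\theta$.

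Let $q>p+1$ and suppose $\theta_{p+1}=\dots=\theta_{q-1}=\bar\theta$. For $w\in\mathbb S^q$,

$$w\le\bar\theta\,(\Lambda(w)-B_p)=C_{q-1}+\bar\theta\,(\Lambda(w)-B_{q-1}),$$

so (2) gives $\theta_q=\bar\theta$.

Finally, $w/\Lambda(w)<w^*/\Lambda(w^*)$ for all $w<w^*$ in $\mathbb W_+$. Superlinearity therefore gives $\tilde w=w^*$, and $\Lambda(w^*)\le B_{p+1}$ by the definition of $p$. □

Theorems 8 and 11 of [7] also lift the 0-1 variables whose weight is at least $d^*$. This step needs neither superlinearity nor large coefficients. We use superadditivity, a standard tool in lifting since Wolsey [11]; see also Gu, Nemhauser and Savelsbergh [4]. Let $g:[0,B_s]\to\mathbb R$ be the function that equals $\ell_k$ on $[B_{k-1},B_k]$.

**Theorem 3.** *Let $M_1=\emptyset$, $N_1=\{1,\dots,s\}$ with $s\geq1$, and $M_0=\{i\in M\mid a_i\ge d^*\}$. Suppose that (1) defines a facet of $PS^*$ and is not a multiple of an inequality $x_i\le1$. Then*

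$$\alpha x+\sum_{i\in M_0}\big(\delta+g(a_i-d^*)\big)x_i-\delta\le\sum_{j=1}^s\theta_jz_j \tag{5}$$

*defines a facet of the polytope obtained from $PS$ by fixing $y_j=0$ for $j\in N_0$.*

*Proof.* Here $d^*=d-B_s$, so $0\le a_i-d^*\le B_s$ for $i\in M_0$. Also, $PS^*$ is full-dimensional because $a_i<d^*$ for $i\in M^*$.

The function $g$ is convex and nondecreasing with $g(0)=0$, and hence superadditive. By (3), $g(\sum_jz_j)\le\sum_j\theta_jz_j$ whenever $0\le z_j\le b_j$ for all $j$. Equality holds for the vector $z(t)$ obtained by filling $z_1,z_2,\dots$ in order up to a total of $t$. Applying $(I_s)$ to $(x,z(t))$ gives

$$\alpha x-\delta\le g(t)\qquad\text{if } x\in X,\ t\in[0,B_s]\text{ and }ax-d^*\le t. \tag{6}$$

Let $\gamma_i$ be the coefficient of $x_i$ in (5). We claim that $\gamma_i\le g(a_i)$ whenever $a_i\le B_s$. If $i\in M^*$, the facet (1) contains a 0-1 point $x$ with $x_i=0$, and the claim is (6) for $x+e_i$ and $t=a_i$. If $i\in M_0$, then $a_h<d^*\le B_s$ for all $h\in M^*$. The first case and superadditivity give

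$$\delta=\alpha x^0\le\sum_{h\in M^*}g(a_h)x^0_h\le g(d^*),$$

and so $\gamma_i\le g(d^*)+g(a_i-d^*)\le g(a_i)$.

Now take a feasible point. If $x_i=0$ for all $i\in M_0$, then (5) is $(I_s)$. Otherwise choose $i\in M_0$ with $x_i=1$, and let $J$ consist of the other indices $h\in M$ with $x_h=1$. Then $(a_i-d^*)+\sum_{h\in J}a_h\le\sum_jz_j\le B_s$. The left side of (5) is therefore

$$g(a_i-d^*)+\sum_{h\in J}\gamma_h\le g(a_i-d^*)+\sum_{h\in J}g(a_h)\le g\Big(\sum_jz_j\Big)\le\sum_j\theta_jz_j.$$

So (5) is valid. The points of Corollary 1, padded with zeros, together with $(e_i,z(a_i-d^*))$ for $i\in M_0$, are $|M|+s$ affinely independent tight points. The face is proper, since the face defined by (1) is proper. □

When the second formula of Corollary 2 applies, $g(t)=\bar\theta\max\{t-B_p,0\}$. Then (5) is inequality (16) of [7], the facet described in Theorems 8 and 11 of that paper.

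## 4 Concluding Remarks

The proof of Theorem 1 uses nothing about $X$ except that it is a finite set of integer vectors. Under the analogue of Assumption 1, recursion (2) therefore remains correct for bounded general integer variables, and in the presence of further constraints that involve only $x$. The cost of computing $\Lambda$ then depends on $X$.

Like Theorem 5 of [7], our results concern lifting from 1 into an inequality in the integer variables alone. We have not treated starting inequalities that already contain continuous variables, or the lifting of continuous variables from 0.
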